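# The Capacity of Dynamic Networks for Optimal Equilibrium Selection with Single-Bit Messages

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast $n$ agents can select a welfare-optimal $\epsilon$-equilibrium over a changing network whose links carry one bit each way per phase. Agents know their own payoffs and the identities of their current neighbors, and they exchange information only through the links. Consider $|A|$ action profiles, $b$-bit payoffs, utilitarian welfare and positive tolerances. On every i.i.d. or periodic network whose link frequencies $p$ have connected support, the optimal worst-case time of deterministic protocols is $(1+o(1))|A|b/\Gamma(p)$. Here $\Gamma$ is the fractional packing number of directed spanning trees with free roots. The asymptotics require $b\gg\log(n/\epsilon)$ and a superpolynomial ratio $|A|/2^n$. The upper bound extends to adversarial networks. The same method runs explore-and-commit content/discontent learning over every network that is connected at each phase, with one bit per link in place of a table. After $K$ exploration phases, the agents make exactly the commitments they would have made under broadcast, and they do so by phase $(1+\eta)K+2^n\mathrm{poly}(n,1/\eta)$. A second protocol takes $O(K\log\log n)+\mathrm{poly}(n)$ phases.

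## I. INTRODUCTION

A game can have many equilibria of very different social value, and no agent can identify the best one from its own payoffs. Selecting it requires information to travel between agents. In engineered systems, that information travels over links that are narrow and that come and go.

Payoff-based dynamics select efficient outcomes or equilibria without messages, in the sense of stochastic stability, provided that the game is interdependent [3], [4]. One-bit messages can replace interdependence [5]. The Decentralized Optimal Equilibrium Learning (DOEL) dynamics [2] have finite-time guarantees, but every agent must broadcast a content/discontent bit to all others.

Kiremitci and Sayin [1] carry DOEL over to dynamic networks. Since each signal belongs to a particular phase, their agents relay $n\times m$ tables of time-stamped signals. Depth $m=n-1$ guarantees delivery on connected networks. Their regret analysis covers independent Erdős–Rényi graphs with link probability $p_0$, and it lengthens exploration by the factor $q_m^{-2}$, where $q_m=(1-(1-p_0)^m)^{n-1}$.

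This leaves two questions. Does a changing topology really force longer messages or slower learning? Which property of the network determines how fast an optimal equilibrium can be selected? Our contributions are as follows.

1. **Capacity (Theorem 1).** We determine the optimal deterministic selection time, including its leading constant, on every i.i.d. or periodic network with connected support. This holds for large games with high-precision payoffs, utilitarian welfare and positive tolerances. The answer depends on the network through a single packing number.
2. **Learning at full speed (Theorem 2).** One bit per link suffices to reproduce broadcast DOEL exactly on any network that is connected at each phase, even if an adversary chooses the links after seeing the play. The additional delay is $\eta K$ plus a term independent of $K$ and exponential in $n$.
3. **Polynomial overhead (Theorem 3).** The exponential term can be made polynomial at the cost of a factor $O(\log\log n)$.

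Our agents address a separate bit to each current neighbor, whereas those of [1] send one table to all neighbors. Some knowledge of identities is necessary: without it, deterministic single-bit protocols lose a factor $\Omega(n/\log n)$ (Proposition 1).

The communication needed to reach an equilibrium was studied in [6], without a network. On adversarial dynamic networks, flooding and token dissemination [7]–[9] can compute our aggregates. However, flooding each bit or disseminating every input loses a factor of order $n$. On fixed networks, tree packings govern aggregation at a prescribed root [10], and they give bounds for set disjointness [11] and all-reduce [12].

Our scheduling rule is a form of backpressure [13], [14]. Queues indexed by sets of nodes come from [10], [15], and admitting a job at the cheapest current price resembles the tree loading of [10]. Those two papers analyze stochastic models and use a central controller for general graphs. What we add is a distributed single-bit implementation that attains the packing rate under adversarial changes, a converse for equilibrium selection that matches it network by network, and the $O(\log\log n)$ protocol.

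Section II sets up the problem and Section III describes the protocols. Section IV states and proves the results, Section V evaluates them on examples, and Section VI concludes.

## II. PROBLEM FORMULATION

Let $\mathcal N=\{1,\dots,n\}$ with $n\ge3$. Agent $i$ has a finite action set $A^i$, a payoff $u^i$ on $A=\prod_jA^j$, and a tolerance $\epsilon^i\geq 0$. We assume $|A|\ge2$. A profile $a$ is an *$\epsilon$-equilibrium* if
$$u^i(a)\ge \max_{\tilde a^i}u^i(\tilde a^i,a^{-i})-\epsilon^i\tag{1}$$
for every $i$. It is *optimal* if it maximizes $\mathrm{SW}(a)=\sum_iw^ig^i(u^i(a))$ among $\epsilon$-equilibria, where $w^i>0$ and $g^i$ is increasing. Logarithms are to base 2.

*Communication.* Agents know $n$, their own indices and the phase number. At phase $k$ they are linked by an undirected graph $G_k$. Each agent sees who its neighbors are and sends exactly one bit to each of them. Local memory and computation are unrestricted, and all agents follow the protocol.

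*Remark 1.* It is enough to learn the neighbors' identities after transmitting, if an agent broadcasts one bit for each potential neighbor. This takes at most $n-1$ bits.

We study two tasks.

*Selection.* Payoffs are multiples of $2^{-b}$ in $[0,1)$, and $\mathrm{SW}=\sum_iu^i$. Each agent knows $A$ and its own payoff table, which it can obtain if the agents play through $A$ once in an agreed order. Using only the links, each agent must irrevocably output an action, so that the resulting profile is an optimal $\epsilon$-equilibrium whenever one exists. The *selection time* is the phase of the last output.

*Learning.* The agents play an unknown game repeatedly, with $\kappa$ stages per phase, and observe only their own realized payoffs. Assuming that an $\epsilon$-equilibrium exists, let $\mathrm{SW}^*$ be the welfare of an optimal one. The regret is $R_T=T\,\mathrm{SW}^*-\sum_{t\le T}\mathrm{SW}(a_t)$.

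*Two measures of connectivity.* The *count matrix* $y$ of an interval of phases records how often each pair is linked in it. For any symmetric nonnegative $y$, write $y(X)=\sum_{i\in X,\,j\notin X}y_{ij}$ and define
$$\Gamma(y)=\min_{\substack{X_1,\dots,X_r\\ \text{disjoint}}}\frac{\sum_l y(X_l)}{r-1},\qquad 
\Psi(y)=\min_{\substack{X_1,\dots,X_r\\ \text{partition }\mathcal N}}\frac{\sum_l y(X_l)}{2(r-1)}.\tag{2}$$
Both minima range over $r\ge2$ nonempty sets. In the first, the sets need not cover $\mathcal N$.

A *$\Gamma$-pattern* is a spanning tree with its edges directed toward some root. A *$\Psi$-pattern* is a spanning tree with every edge taken in both directions. We use the following theorem, due to Frank [17] for $\Gamma$ and to Tutte and Nash-Williams [18], [19] for $\Psi$.

**Packing theorem.** *Let $F\in\{\Gamma,\Psi\}$, let $y$ be integral and let $h$ be a positive integer. Then $F(y)\ge h$ if and only if there are $h$ $F$-patterns that together use each arc $(i,j)$ at most $y_{ij}$ times.*

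By (2), each $F\in\{\Gamma,\Psi\}$ is monotone, positively homogeneous and superadditive. Lowering every entry of $y$ by at most $c$ lowers $F(y)$ by at most $n^2c$. For every nonempty $X\ne\mathcal N$,
$$\Gamma(y)\le 2y(X),\qquad \Psi(y)\le y(X).\tag{3}$$

## III. OPTIMAL EQUILIBRIUM LEARNING OVER SINGLE-BIT LINKS

We first recall what DOEL needs from the network. We then build a communication primitive and a rule for scheduling it.

### A. DOEL Dynamics

In each of $K$ exploration phases, agent $i$ draws a uniformly random trial action. It estimates the payoff $\hat u^i$ of that action and the payoffs of its alternatives, and generates a signal $s^i_k\in\{0,1\}$. If the estimates violate (1), the signal is $0$ (discontent). Otherwise it is $1$ (content) with probability $\xi^{w^i(C^i-g^i(\hat u^i))}$, for parameters $\xi$ and $C^i$.

Call $s_k=\prod_is^i_k$ the *unanimity bit* of phase $k$. After exploring, each agent commits to the action it tried most often in phases with $s_k=1$ [1], [2]. We use only two features of these dynamics: exploration ignores messages, and commitment uses messages only through $s_1,\dots,s_K$.

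### B. Sessions

Fix $F\in\{\Gamma,\Psi\}$ and integers $W,\tau$. In a *session*, each agent prepares one public bit and a $W$-bit string for each other agent. A symmetric matrix $y$ with entries in $\{0,\dots,W\}$ and $F(y)\ge\tau$ is then chosen arbitrarily. Agent $j$ receives the first $y_{ij}$ bits of the string from $i$. Everyone learns $y$ and all public bits.

To implement sessions, divide time into *epochs*. An epoch consists of a data part of $W$ phases followed by $n-1$ control slots of equal length.

*Attempts.* Agent $i$ counts its attempts $m^i$ to run a session. It is *ready* if it holds the reports of all $n$ agents on attempt $m^i$. Initially $m^i=0$ and everyone is ready. At the start of an epoch, each ready agent increments $m^i$ and makes an attempt. Counters therefore never differ by more than one.

*Data part.* On the first two appearances of a link, its endpoints exchange whether they are making an attempt and the parities of their counters. If they are making the same attempt, later appearances carry successive bits of their strings. The *report* of agent $i$ on the attempt contains its public bit and the number $y_{ij}$ of string bits it exchanged with each $j$. Two agents that make an attempt in different epochs both record zero, so $y$ is symmetric.

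*Control slots.* Agent $i$ stores the reports it knows on attempts $m^i-1$, $m^i$ and $m^i+1$, with attempt numbers written modulo 5. These fit in a fixed format of $\ell_1=O(n^2\log W)$ bits. In each slot, it starts sending them afresh on every link. Incomplete copies are ignored.

An attempt counts as a session if its reported matrix satisfies $F(y)\ge\tau$. Otherwise it is discarded and repeated. All agents decide this from the same reports, so missing links can delay a session but cannot corrupt it.

### C. Balancing Rule

A *job system* has a finite set $\Sigma$ of states, together with some additional terminal states. Each agent holds at most one $\omega$-bit value for each job. A *move* $z\to z'$ on the arc $(i,j)$ changes the state of a job and is carried out by sending $i$'s value to $j$.

There are $J$ *items*, each with a nonempty public *menu* of subsets of $\Sigma$. Admitting an item with the menu entry $E$ creates one job in each state of $E$. The system is *$F$-complete* if the following holds for every item and every $F$-pattern: the jobs of some entry can all be brought to terminal states by moves on distinct arcs of that pattern.

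Let $q(z)$ be the number of jobs in state $z\in\Sigma$, and set $q=0$ on terminal states. The *price* of an entry $E$ is $\sum_{z\in E}q(z)$. For $\eta\in(0,1]$, put
$$B=\lfloor W/\omega\rfloor,\qquad \Lambda=n^2B,\qquad H=\lceil16n\Lambda/\eta\rceil .$$

**Algorithm 1: Balancing**

1. While the first waiting item has an entry of price less than $H$, admit it with that entry. If no item is waiting, go to step 5.
2. For each arc $(i,j)$, choose a move $z\to z'$ on it that maximizes $q(z)-q(z')$. Call this maximum $d_{ij}$.
3. If $d_{ij}\ge2\Lambda$, reserve $B$ jobs in state $z$, using different jobs for different arcs. Agent $i$ writes their values into its string for $j$.
4. Run a session. On each arc with a reservation, move the first $\lfloor y_{ij}/\omega\rfloor$ reserved jobs. Cancel the other reservations and return to step 1.
5. For each unfinished job, spend $\omega$ sessions in which the agents reveal their values through the public bits.

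Ties are broken by a fixed rule. Job states depend only on the public matrices $y$, so every agent can track them. In particular, the receiver knows which job each bit belongs to, and values need no time stamps.

We use two job systems to compute $v^1\oplus\dots\oplus v^n$, where $\oplus$ is commutative and associative on $\omega$-bit values and agent $i$ starts with $v^i$.

*Gathering.* A state is the set $S$ of agents that still hold a partial result. For $i,j\in S$, the move $S\to S\setminus\{i\}$ on $(i,j)$ merges $i$'s value into $j$'s. The only menu entry is a single job in state $\mathcal N$, and singletons are terminal. Removing the leaves of a $\Gamma$-pattern one at a time shows that this system is $\Gamma$-complete. It has $|\Sigma|<2^n$.

*Gathering and spreading.* Once a job has been gathered, its state becomes the set $S$ of agents that know the result, marked to distinguish it from a gathering state. For $i\in S$ and $j\notin S$, there is a move $S\to S\cup\{j\}$ on $(i,j)$. The job is terminal when everyone knows the result. Gathering toward a root and spreading away from it uses each arc of a $\Psi$-pattern once. Hence this system is $\Psi$-complete, and $|\Sigma|<2^{n+1}$.

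## IV. ANALYTICAL RESULTS

We say that the network has *$F$-rate $\lambda>0$* if it satisfies the following assumption.

**Assumption 1.** *The agents know $\lambda$ and an integer $P\ge1/\lambda$, and one of the following holds.*

*(i) Adversarial links: the count matrix $y$ of every $P$ consecutive phases satisfies $F(y)\ge\lambda P$. The graphs may otherwise depend arbitrarily on the game and the play.*

*(ii) Random links: the graphs are i.i.d. and independent of the game and of the agents' exploration, and their matrix $p$ of link probabilities satisfies $F(p)\ge\lambda$. Links within a phase may be correlated.*

Necessarily $\lambda\le n$. A network that is connected at each phase has both rates $1$, with $P=1$. One whose union over every $P$ consecutive phases is connected has both rates $1/P$.

Upper bounds on time hold surely under (i) and in expectation under (ii). Outputs are always correct. Each "poly" denotes a universal polynomial, and $\eta\in(0,1]$ is arbitrary.

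### A. Selection Time

**Theorem 1.** *(a) On a network of $\Gamma$-rate $\lambda$, a deterministic protocol has selection time at most*
$$(1+\eta)\frac{|A|\,(b+\log n+2)}{\lambda}+2^n\,\mathrm{poly}(n,b,\log|A|,P,1/\eta).$$

*(b) Suppose that $\epsilon_0:=\min\{1,\epsilon^1,\dots,\epsilon^n\}>0$, and put*
$$\Theta=(|A|-1)\big(b-\log(n/\epsilon_0)-4\big).$$
*Fix any graph sequence, even one known in advance. If a deterministic protocol finishes by phase $k$ on every game, then the count matrix $y$ of phases $1,\dots,k$ satisfies $\Gamma(y)\ge\Theta$. On an i.i.d. network with $\Gamma(p)>0$, every deterministic protocol has expected selection time at least $\Theta/\Gamma(p)$ on some game.*

*(c) Consequently, on i.i.d. or periodic networks with link frequencies $p$ and known $\Gamma(p)>0$, the optimal worst-case selection time is*
$$(1+o(1))\,\frac{|A|\,b}{\Gamma(p)}.$$
*This holds along any family of instances in which $b/\log(n/\epsilon_0)\to\infty$ and $|A|/2^n$ eventually exceeds every fixed polynomial in $n,b,P$. Here $P$ is $\lceil1/\Gamma(p)\rceil$ or the period, respectively.*

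The size condition holds, for example, when $n\to\infty$, every agent has at least three actions, and $b$ and $P$ are polynomial in $n$. Part (a) needs neither a unique optimum nor a welfare gap. Its proof also applies to any welfare whose terms $w^ig^i(u^i(a))$ are given as $b$-bit numbers on a common scale.

The proof uses two lemmas. The first shows that implementing sessions wastes almost none of the network's capacity.

**Lemma 1.** *Let the network have $F$-rate $\lambda$. There is $\tau_0=\mathrm{poly}(n,P,1/\eta)$ with the following property. For $\tau\ge\tau_0$, $W=\lceil(1+\eta/4)\tau/\lambda\rceil$ and a suitable slot length, all agents complete the first $M$ sessions within $(1+\eta)M\tau/\lambda$ phases, for every $M$.*

*Proof.* Let $y$ be the count matrix of $\ell$ consecutive phases. Under (i), superadditivity gives $F(y)\ge\lambda(\ell-P)$. Under (ii), put $\delta=\eta/(12n)$. By Chebyshev's inequality and a union bound, with probability at least $1-\delta$ all pairs satisfy $y_{ij}\ge\ell p_{ij}-n\sqrt{\ell/\delta}$. On that event, $F(y)\ge\lambda\ell-n^3\sqrt{\ell/\delta}$.

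Call an epoch *good* if its data part has $F\ge\tau+2n^2$ and each of its slots has $F\ge2n^2\ell_1$. Since $1/P\le\lambda\le n$, we can take slots of length $\mathrm{poly}(n,P,1/\eta)\log\tau$ and a polynomial $\tau_0$ such that:

- an epoch lasts at most $(1+\eta/2)\tau/\lambda$ phases;
- under (i), every epoch is good;
- under (ii), epochs are good independently, each with probability at least $1-\eta/12$.

By (3), in each slot of a good epoch every cut contains a pair that is linked at least $\ell_1$ times. The completed transmissions in that slot thus form a connected graph.

Let $m$ be the least counter during these slots. All agents store reports on attempts $m$ and $m+1$, so after $n-1$ slots everyone has all such reports that exist. Agents with counter $m$ are then ready. Agents with counter $m+1$ are not, since some report on attempt $m+1$ has not been written. Hence all counters equal $m+1$ in the next epoch.

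If that epoch is also good, everyone is ready at its end. A third good epoch then produces a session known to all, because the two header bits lower $F$ by at most $2n^2$.

The agents start ready and with equal counters. Therefore the first $e$ epochs yield at least $e-3N_e$ sessions, where $N_e$ is the number of bad epochs among them. Under (i), $M$ epochs suffice. Under (ii), Wald's identity bounds the expected first time at which $e-3N_e=M$ by $M/(1-\eta/4)$. Finally, $(1+\eta/2)/(1-\eta/4)\le1+\eta$. ∎

The second lemma shows that Algorithm 1 admits about one item for each pattern the network offers, although it never plans along any particular tree.

**Lemma 2.** *For an $F$-complete job system and $\tau\ge8n^2\omega/\eta$, with $W$ as in Lemma 1, Algorithm 1 uses at most $(1+\eta)J\omega/\tau+|\Sigma|H\omega$ sessions.*

*Proof.* We have $B\ge1$ because $W\ge\tau/n$. Fewer than $\Lambda$ jobs are reserved in a session, and only from states with $q\ge2\Lambda$. Step 3 is therefore feasible.

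We always have $q\le H$. Indeed, an admission adds one job to states with $q<H$, and moves add fewer than $\Lambda$ jobs to states with $q\le H-2\Lambda$. Thus step 5 takes at most $|\Sigma|H\omega$ sessions.

Consider the potential
$$\Phi=\sum_{z\in\Sigma}\binom{q(z)}2\ge0,$$
which starts at zero. An admission raises $\Phi$ by the price paid, so all admissions together add at most $JH$.

Fix a session in step 4. Put $x_{ij}=\lfloor y_{ij}/\omega\rfloor$ and $f_{ij}=\max\{d_{ij}-2\Lambda,0\}$, and carry out the moves one at a time. A move $z\to z'$ changes $\Phi$ by $q(z')-q(z)+1$, evaluated at the current queue lengths. Each queue stays within $\Lambda-1$ of its value in step 2. The session therefore lowers $\Phi$ by at least $\sum_{(i,j)}x_{ij}f_{ij}$.

In step 2 some item is waiting, and all its entries have price at least $H$. Given a pattern $\mathcal T$, take the entry and the moves provided by completeness. The differences $q(z)-q(z')$ along these moves telescope to the price of the entry. The moves use distinct arcs of $\mathcal T$, which has fewer than $2n$ arcs. Hence
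$$H\le\sum_{(i,j)\in\mathcal T}(f_{ij}+2\Lambda),\qquad\text{so}\qquad\sum_{(i,j)\in\mathcal T}f_{ij}\ge(1-\eta/4)H.\tag{4}$$

Since $F(x)\ge\tau/\omega-n^2$, the packing theorem places at least $(1-\eta/4)\tau/\omega$ patterns in $x$. Summing (4) over them shows that the session lowers $\Phi$ by at least $(1-\eta/4)^2H\tau/\omega$. As $(1-\eta/4)^{-2}\le1+\eta$, there are at most $(1+\eta)J\omega/\tau$ such sessions. ∎

Below, $\tau$ is always a polynomial in $n,\omega,P,1/\eta$ that is large enough for the lemmas in use. Then $H$ is also polynomial.

*Proof of Theorem 1.* **(a)** Use the gathering system with one item for each $a\in A$. The value of agent $i$ consists of the integer $2^bu^i(a)$ and a flag stating whether (1) holds for $i$ at $a$. Flags are combined by AND, and integers by addition modulo $2^{b+\lceil\log n\rceil}$, which never overflows. Thus $\omega=b+\lceil\log n\rceil+1$.

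When Algorithm 1 ends, the welfare and the equilibrium status of each profile are known to some agent. In $\omega+\lceil\log|A|\rceil$ further sessions, each agent publishes the best equilibrium it knows, if any, and its welfare. Everyone chooses the best published profile, with a common tie-breaking rule. Lemmas 1 and 2 give the bound after rescaling $\eta$.

**(b)** We use a fooling-set argument [20]. We may assume $\epsilon_02^b\ge n$, since otherwise $\Theta<0$. Fix disjoint nonempty sets $X_1,\dots,X_r$ with $r\geq 2$, an agent $i_l\in X_l$ for each $l$, and a profile $a^\circ$. Let
$$Z=\lfloor\epsilon_02^b/n\rfloor\ge\epsilon_02^b/(2n).$$

For each $l<r$, choose any $v_l:A\to\{0,\dots,Z-1\}$ with $v_l(a^\circ)=0$, and set
$$v_r=(r-1)Z-\sum_{l<r}v_l .$$
Give agent $i_l$ the payoff $2^{-b}v_l$, and give all other agents payoff zero. This defines a family $\mathcal H$ of $Z^{(r-1)(|A|-1)}$ games, each with constant welfare. All payoffs lie in $[0,\epsilon_0)$. Every profile is therefore an $\epsilon$-equilibrium, also in games that mix payoff functions from different members of $\mathcal H$.

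Fix the graph sequence and a phase $k$. The *transcript* consists of the bits that leave the sets $X_1,\dots,X_r$ in phases $1,\dots,k$. Its length is $Y_k=\sum_ly(X_l)$, where $y$ is the count matrix of these phases. We claim that
$$\text{the protocol finishes by phase $k$ on at most } |A|\,2^{Y_k}\text{ games of }\mathcal H.\tag{5}$$

Suppose that it finishes on games $v$ and $v'$ with the same transcript and the same output $\hat a$. Agents outside $\bigcup_lX_l$ have the same payoffs in both games and receive the same bits from $\bigcup_lX_l$. They therefore behave identically, and each $X_l$ receives the same bits from outside in both games.

Now fix $l<r$ and replace $v_l$ by $v'_l$ in the game $v$. By induction on the phase, the agents in $X_l$ behave as in $v'$ and all other agents behave as in $v$. The output is again $\hat a$. The welfare of this mixed game is a constant plus $2^{-b}(v'_l-v_l)$, so $\hat a$ maximizes $v'_l-v_l$.

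By symmetry, $\hat a$ also maximizes $v_l-v'_l$. The difference is thus constant, and it vanishes at $a^\circ$. Hence $v=v'$, which proves (5).

If the protocol always finishes by phase $k$, choose the sets $X_l$ to attain $\Gamma(y)$. Then (5) gives
$$\Gamma(y)=\frac{Y_k}{r-1}\ge(|A|-1)\log Z-\log|A|\ge\Theta+2,$$
where the last step uses $\log|A|\le|A|-1$ and $|A|\ge2$.

For an i.i.d. network, choose the sets to attain $\Gamma(p)$ and draw the game uniformly from $\mathcal H$. Let $k^*$ be the selection time, which we may assume has finite mean. Put $h=\log(|\mathcal H|/|A|)$, so that $h\ge(r-1)(\Theta+2)$.

Condition on the graph sequence, and apply (5) at the last $k$ with $Y_k\le m$. This gives $\Pr(Y_{k^*}\le m)\le2^{m-h}$ for every integer $m\ge0$. Summing over $m\le h$ yields $\mathrm E[Y_{k^*}]\ge h-2\ge(r-1)\Theta$. Wald's identity gives $\mathrm E[Y_{k^*}]=(r-1)\Gamma(p)\,\mathrm E[k^*]$, and the bound follows.

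**(c)** Both kinds of network have $\Gamma$-rate $\Gamma(p)$. Apply (a) with arbitrarily small fixed $\eta$. Its additive term is negligible by the size condition and $\Gamma(p)\le n$. For the converse, apply (b), noting that the first $k$ phases of a periodic network satisfy $\Gamma(y)\le(k+P)\Gamma(p)$. ∎

### B. Learning at Full Speed

Let $\Xi=\max_a\mathrm{SW}(a)-\min_a\mathrm{SW}(a)$. Let $R_T^{\mathrm{bc}}$ be the regret of DOEL with $K$ exploration phases under reliable broadcast. In the next two theorems, a rate above one may be rounded down to one.

**Theorem 2.** *On a network of $\Psi$-rate $\lambda\le1$, a deterministic protocol delivers $s_1,\dots,s_K$ to all agents by phase*
$$\bar K=(1+\eta)K/\lambda+2^n\,\mathrm{poly}(n,P,1/\eta),$$
*counted from the start of exploration. On every sample path, the agents then commit to the same actions as under broadcast, and*
$$\mathrm E[R_T]\le\mathrm E[R_T^{\mathrm{bc}}]+\kappa\,\Xi\,(\bar K-K).$$
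*In particular, if the network is connected at each phase, the additional regret is at most $\kappa\Xi\big(\eta K+2^n\mathrm{poly}(n,1/\eta)\big)$.*

No assumption on the game or on the accuracy of the payoff estimates is needed. The logarithmic regret bound of [2] therefore carries over under its own assumptions and with its own exploration offset. The factor $q_m^{-2}$ does not appear.

*Proof.* Use the gathering-and-spreading system with $\omega=1$ and $\oplus=\mathrm{AND}$. Divide the signals into batches of
$$K_0=\lceil(2^{n+1}H+1)\tau/\eta\rceil$$
phases, padding the last batch with ones. By Lemma 2, each batch can be processed in exactly
$$M_0=\lceil(1+\eta)K_0/\tau\rceil+2^{n+1}H$$
sessions, with idle sessions added if necessary. Note that $K_0\le M_0\tau\le(1+2\eta)K_0$.

Start communicating after phase $K_0$, while exploration continues. Each session takes at least $\tau/\lambda\ge\tau$ phases, so every batch has been generated before its first session begins. By Lemma 1, all batches are delivered by phase
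$$K_0+(1+\eta)(1+2\eta)(K+K_0)/\lambda .$$
Rescaling $\eta$ gives $\bar K$.

Let each agent play arbitrarily from phase $K+1$ until it has all the unanimity bits. Couple the networked and broadcast runs by using the same random choices. Their play coincides during the first $K$ phases and after the last delivery. Each stage in between adds at most $\Xi$ to the regret. ∎

### C. Polynomial Overhead

The batches in Theorem 2 have exponential size because there is a queue for every set of agents. For unanimity bits, queues for pairs of agents nearly suffice.

**Theorem 3.** *On a network of $\Psi$-rate $\lambda\le1$, a deterministic protocol delivers $s_1,\dots,s_K$ to all agents by phase*
$$\bar K=O\big(K\log\log n/\lambda\big)+\mathrm{poly}(n,P).$$
*The commitments are again those of broadcast DOEL, and $\mathrm E[R_T]\le\mathrm E[R_T^{\mathrm{bc}}]+\kappa\Xi(\bar K-K)$.*

The idea is to merge partial results in pairs over $\lceil\log n\rceil$ levels. We keep the partial results sparse, so that each level is cheap, by announcing the dense ones to everyone. Announcements use network coding, analyzed by the projection method of [8], [16].

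**Lemma 3.** *Let $F=\Psi$, and let $\tau$ be large enough that $1+n^2\log(W+1)\le\tau/2$. Any $m$ bits with publicly known owners can be delivered to all agents deterministically in $M=\lfloor2(m/\tau+n)\rfloor+1$ sessions.*

*Proof.* We choose a code at random and then fix it. Each transmitted bit is the parity of an independent, uniformly random subset of the sender's memory cells. These cells hold its own source bits and all positions of the strings addressed to it in earlier sessions, with undelivered positions set to zero. Given the code and the matrices $y$, everyone knows the coefficient vector in $\mathbb F_2^m$ of every transmitted bit.

Fix the $M$ matrices and a nonzero $\phi\in\mathbb F_2^m$. Let $U$ be the set of agents holding a coefficient vector not orthogonal to $\phi$. This set is nonempty and never shrinks.

While $U\ne\mathcal N$, at least $\tau$ bits leave $U$ in each session, by (3). Given the past, their vectors are independently orthogonal to $\phi$ with probability $1/2$. So $U$ fails to grow with conditional probability at most $2^{-\tau}$. If $U\neq\mathcal N$ at the end, it failed to grow in at least $M-n$ sessions. This has probability at most $2^{M-\tau(M-n)}$.

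There are fewer than $2^m$ vectors $\phi$ and at most $(W+1)^{n^2M}$ sequences of matrices. The total failure probability is therefore at most $2^{m+\tau n-M\tau/2}<1$. Hence some code gives every agent a spanning set of coefficient vectors for every sequence of matrices. ∎

*Proof of Theorem 3.* Start after phase $K$, and take $\eta=1$. Put
$$L=\lceil\log n\rceil,\qquad \beta=nL,\qquad \gamma=2+\lceil\log L\rceil .$$
Split the phases into $J=\lceil K/\beta\rceil$ blocks of length $\beta$. For each block, we must compute the union of the agents' sets of discontent positions.

*Encoding.* Divide a block into $n$ runs of $L$ positions. To encode a set, go through the runs in order. Write a one followed by a $\lceil\log L\rceil$-bit offset for each element, and a zero at the end of each run. This code is self-delimiting, and a set of size $s$ takes at most $\gamma\max\{s,n\}$ bits.

*Invariant.* For each block, we maintain a public set $D$ of positions and a public list of *holders*, each with a private set. The union of $D$ and the private sets always equals the required union. Initially $D=\varnothing$ and everyone is a holder. We perform the following two steps $L$ times.

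*Thinning.* The agents take turns. On its turn, an agent first removes from each of its sets the corresponding $D$. It then forms a string containing one flag per block, followed by the encoding of its set whenever that set has at least $n$ elements. It publishes the length of this string through public bits and delivers the string by Lemma 3. Announced sets are added to $D$ and replaced by empty sets. (Announcing positions in batches is borrowed from the disjointness protocol of [21].) After all turns, every private set has fewer than $n$ elements and fits in $\omega=\gamma n$ bits.

*Pairing.* Run Algorithm 1 with the blocks as items and the two-element subsets of $\mathcal N$ as states. The state $\{i,i'\}$ means that two sets to be merged are located at $i$ and $i'$. The move on $(i,j)$ sends $i$'s set to $j$. It leads to $\{j,i'\}$, and it is terminal if $j=i'$. Only unmerged sets are sent, so $\omega$ bits suffice. The menu of a block consists of all ways of pairing its holders with at most one left over.

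This system is $\Psi$-complete. Indeed, a $\Psi$-pattern has a closed walk that uses each arc exactly once. Order the holders by their first visits, and pair the first with the second, the third with the fourth, and so on. The segments of the walk that join the pairs use distinct arcs.

A job finished in step 5 is assigned to its lower-indexed member. Finally, sets of the same block located at the same agent are merged. The number of holders falls from $s$ to at most $\lceil s/2\rceil$.

After $L$ repetitions, each block has a single holder. The holders deliver their sets as $\beta$-bit vectors by Lemma 3, and everyone then knows all the unions.

*Cost.* The sets announced within a block are disjoint, so their encodings take at most $\gamma\beta$ bits in total. The flags take $nL=\beta$ bits per block, and the final vector takes another $\beta$. Thus Lemma 3 is used $nL+1$ times, on at most $(\gamma+2)\beta J$ bits altogether. By Lemma 2, the pairing steps take at most $2\gamma\beta J/\tau+Ln^2H\omega$ sessions. Publishing the lengths takes $O(nL\log(nK))$ sessions.

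Since $nL\tau\log K\le 2nL\tau\sqrt K\le K+(nL\tau)^2$, Lemma 1 bounds the total time by $O(\gamma K/\lambda)+\mathrm{poly}(n,P)$. The regret bound follows by the same coupling as in Theorem 2. ∎

### D. The Role of Identities

The last result explains why links are addressed in our model. Its adversary connects agents whose messages tell each other nothing, in the spirit of the lower bound in [9].

**Proposition 1.** *Suppose that each agent sends one common bit per phase to all its neighbors and observes only the multiset of bits it receives. For $K\ge2\log n$, a deterministic protocol that delivers $K$ unanimity bits on every network connected at each phase needs $\Omega(nK/\log n)$ phases in the worst case.*

*Proof.* Let agent 1 have arbitrary signals, and let everyone else always be content. In each phase, arrange the agents on a cycle so that those sending zero are consecutive. At most four agents then receive anything other than two copies of their own bit. Over $k$ phases, some agent $i\ne1$ has at most $4k/(n-1)$ such exceptional observations.

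The output of that agent is determined by $i$ and by a string in $\{0,1,2\}^k$, which records how many received bits differed from its own in each phase. This string has at most $4k/(n-1)$ nonzero entries. Weighting each nonzero entry by $1/n$ shows that there are at most $n^{4k/(n-1)}(1+2/n)^k$ such strings. All $2^K$ outputs must occur, so $K\le\log n+O(k\log n/n)$. ∎

## V. ILLUSTRATIVE EXAMPLES

The following rates are exact.

| Network | $\Gamma$ | $\Psi$ |
|---|---|---|
| Fixed tree with $r$ leaves | $r/(r-1)$ | $1$ |
| Independent $G(n,p_0)$ graphs | $np_0$ | $np_0/2$ |
| A tree relabeled uniformly at random in each phase | $2$ | $1$ |

For a fixed tree, taking the leaves as the sets $X_l$ gives the upper bound on $\Gamma$. The $r$ patterns rooted at the leaves attain it, since they use each arc at most $r-1$ times. For $G(n,p_0)$, the partition into singletons gives both upper bounds, and the $n$ stars attain them. The last row has the same link frequencies as $G(n,2/n)$.

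In the regime of Theorem 1(c), a small diameter does not by itself speed up selection. A long path is almost twice as fast as a large star. Redrawing the center of the star in each phase closes this gap, so changes in topology can even help.

For learning, $G(n,2/n)$ has $\Psi$-rate one, although for large $n$ it is disconnected in almost every phase. Theorem 2 therefore runs DOEL on it at full asymptotic speed with single bits. On the same network, the factor $q_m^{-2}$ of [1] is exponential in $n$ for tables of depth $m=O(n)$.

## VI. CONCLUSION

For large games with high-precision payoffs, utilitarian welfare and positive tolerances, the packing number $\Gamma$ determines the deterministic time needed to select an optimal equilibrium over an i.i.d. or periodic network. When links are addressed and the network is connected at each phase, content/discontent learning needs only one bit per link and loses nothing in asymptotic speed.

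Three questions remain open. We do not know whether the exact rate, or even a constant fraction of it, can be attained with overhead polynomial in $n$. Our converse does not cover zero tolerances, protocols that may err, or signaling through payoffs. Finally, we have not determined the single-bit rate when agents learn their neighbors' identities only after transmitting.
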